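# When Do a Few Incomplete Records Determine the Center? Strong Core Sets Exist Exactly for Flats and Segments

Claude

*Autonomous unpublished manuscript*

**Abstract** Incomplete records can be modeled as convex sets of dimension at most $\Delta$ in $\mathbb R^d$, and summarized by the smallest ball that meets them all. Gao, Langberg and Schulman showed that $O(\Delta^4/\varepsilon)$ of the sets determine the radius of this ball up to a factor $1+\varepsilon$. We ask for which shapes there is a *strong* core set of size independent of $d$: a subfamily whose own smallest ball, slightly enlarged, meets every set. The answer is that the shape must be a flat or have dimension at most one. For $\Delta$-flats we construct strong $(1+\varepsilon)$-core sets of size $O((\Delta/\varepsilon)\log(\Delta/\varepsilon))$, which is optimal in each parameter separately up to the logarithm. For segments the optimal size is $\Theta(1/\varepsilon)$. For congruent copies of any other closed convex set, such as a disc or a triangle, $d+1$ sets can be necessary, however large an enlargement factor is allowed.

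**Keywords** Core set · Incomplete data · Helly theorem · Minimum intersection ball · Log-concave measure

## 1 Introduction

A record with $\Delta$ missing entries is a $\Delta$-flat in $\mathbb R^d$. If something is known about the missing entries, such as a range, the record is a convex subset of that flat. Gao, Langberg and Schulman [6] summarize a finite family $\mathcal L$ of such records by the smallest ball meeting all of them. Its radius $r(\mathcal L)$ measures how well the records agree. Its center $c(\mathcal L)$ is used for inference: each record is completed to its point nearest the center.

Their intrinsic-dimension Helly theorem gives $\Delta+2$ records that determine the radius up to a factor $2$, and their core set theorem gives $O(\Delta^4/\varepsilon)$ records that determine it up to $1+\varepsilon$. For inference one wants more, namely that the center fitted to the few records should serve for all of them. Following [6, Definition 2.3], call $\mathcal L'\subseteq\mathcal L$ a *strong $\alpha$-core set* if the ball of radius $\alpha r(\mathcal L')$ about $c(\mathcal L')$ meets every member of $\mathcal L$.

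For points, a subfamily with nearly the right radius has nearly the right center. For sets of positive dimension, the center can slide arbitrarily far along the sets at almost no cost in radius. We therefore ask: *for which shapes of records are there strong core sets of size independent of the ambient dimension?*

**Theorem 1.1** (Classification) *For a nonempty closed convex set $C$ of finite dimension, the following are equivalent.*

1. *For every $\varepsilon>0$, finite families of congruent copies of $C$ in $\mathbb R^d$ have strong $(1+\varepsilon)$-core sets of size bounded independently of the family and of $d$.*
2. *For some $\alpha\ge1$, they have strong $\alpha$-core sets of size so bounded.*
3. *$C$ is a flat, or $\dim C\le1$.*

This is an immediate consequence of the next three theorems. Throughout, $\Delta\ge1$ and $0<\varepsilon\le1/2$. When a family has several centers, $c(\cdot)$ denotes the one of least norm.

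**Theorem 1.2** (No strong core set) *Let $C$ be a closed convex set of dimension $\Delta\ge2$ that is not a flat. For all $d>\Delta$ and $\alpha\ge1$, some finite family of congruent copies of $C$ in $\mathbb R^d$ has no strong $\alpha$-core set of size at most $d$, however ties between centers are broken.*

**Theorem 1.3** (Strong core set for segments) *Every finite family of closed convex sets of dimension at most one has a strong $(1+\varepsilon)$-core set of size $O(1/\varepsilon)$.*

**Theorem 1.4** (Strong core set for flats) *Every finite family of flats of dimension at most $\Delta$ has a strong $(1+\varepsilon)$-core set of size $O\big(\frac\Delta\varepsilon\log\frac\Delta\varepsilon\big)$.*

Theorem 1.2 is exact: for compact sets, $d+1$ members always suffice (Remark 3.2). So for the present purpose, two-dimensional discs are as bad as arbitrary convex bodies. It is asserted in [6, Definition 2.3] that the core sets constructed there are strong, and Theorem 1.2 shows that this fails for $\Delta\ge2$. The numbered theorems of [6] are not affected. They promise *some* good center, which is located using the whole family.

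For flats, $\Omega(\Delta+1/\varepsilon)$ members are needed even to approximate the radius. Indeed, any $\Delta+1$ of the $\Delta+2$ facet hyperplanes of a simplex in $\mathbb R^{\Delta+1}$ have radius zero, and any $k$ points of a large orthonormal system have radius $\sqrt{1-1/k}$. Thus Theorem 1.3 is optimal, and Theorem 1.4 is optimal up to its logarithm when either parameter is fixed. We do not determine the joint dependence on $\Delta$ and $\varepsilon$. The proof of Theorem 1.4 maximizes over subfamilies, and we claim no polynomial running time for it.

### 1.1 Related Work

Strong core sets for points are due to Bădoiu, Har-Peled and Indyk [2], and their size was reduced to $O(1/\varepsilon)$ in [1, 11]. The distinction between approximating the radius and approximating the ball is studied for points in [4, 10]. Brandenberg and König [4] also prove dimension-dependent lower bounds when the Euclidean ball is replaced by other containers. There even the radius cannot be approximated, whereas in Theorem 1.2 it can.

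The closest work is [6]. From it we take the idea that approximate centers lie near a low-dimensional flat, in which Helly's theorem can be applied. Theorem 1.3 is a short refinement of that idea. Later papers treat clustering of lines and flats [7, 12] and fast algorithms for smallest intersecting balls [16]. We know of no earlier proof of a dimension-free bound for strong core sets of flats of positive dimension.

In learning theory, Feldman [5] showed that an empirical minimizer of a convex loss can need a random sample of size linear in the dimension. Theorem 1.2 is in that spirit, but applies to the best possible sample. Choosing the best sample for a fixed minimizer of an average loss is studied in [8].

Our proof of Theorem 1.4 uses the center-of-gravity method [13, 15], relative entropy against Gaussian comparators as in online learning [9], and the familiar determinant-doubling argument. The difficulty specific to our problem is that we cannot output a point of our choice. We choose only a subfamily, and each added member may move its center a long way.

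### 1.2 Organization

Section 2 sets up notation and three lemmas. Theorems 1.2, 1.3 and 1.4 are proved in Sects. 3, 4 and 5. Two auxiliary proofs are deferred to the appendices.

## 2 Preliminaries and Notation

**Definition 2.1** For a nonempty finite family $\mathcal S$ of closed convex sets, let $r(\mathcal S)=\inf_x\max_{\ell\in\mathcal S}\operatorname{dist}(x,\ell)$ and $R(\mathcal S)=r(\mathcal S)^2$. A *center* is a point attaining the infimum, and $c(\mathcal S)$ is the center of least norm.

Outside Sect. 3, all sets are polyhedra of dimension at most $\Delta$. Centers then exist, because the tuples $(x-p_\ell)_{\ell\in\mathcal S}$ with $x\in\mathbb R^d$ and $p_\ell\in\ell$ form a polyhedron, which is closed.

Put $f_\ell(x)=\operatorname{dist}(x,\ell)^2$. Let $v_\ell(x)$ be $x$ minus its nearest point in $\ell$, so that $\nabla f_\ell=2v_\ell$. Let $P_\ell$ be the orthogonal projection whose kernel is the direction space of the affine hull of $\ell$. Since $f_\ell$ is the squared distance to that hull plus a convex function,

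$$f_\ell(x)\ge f_\ell(c)+2\langle v_\ell(c),x-c\rangle+|P_\ell(x-c)|^2, \tag{1}$$

with equality when $\ell$ is a flat.

If $c$ is a center of $\mathcal S$, first-order optimality gives a probability vector $\mu$, supported on members with $f_\ell(c)=R(\mathcal S)$, such that $\sum\mu_\ell v_\ell(c)=0$. We call $\mu$ the *multipliers*.

The first lemma is a variant of [6, Theorem 5.2]. Doubling the dimension of the axis makes the width independent of $\Delta$.

**Lemma 2.2** *For every $\mathcal S$ there is a subspace $E$ with $\dim E<2\Delta$ such that, for all $\eta\ge0$, every $x$ with $\max_{\ell\in\mathcal S}f_\ell(x)\le R(\mathcal S)+\eta$ lies within $\sqrt{2\eta}$ of $c(\mathcal S)+E$.*

*Proof* Let $z=x-c(\mathcal S)$ and $M=\sum\mu_\ell P_\ell$. Averaging (1) gives $\langle Mz,z\rangle\le\eta$. Both $M$ and $I-M$ are positive semidefinite, and $\operatorname{tr}(I-M)\le\Delta$. So the eigenvectors of $M$ with eigenvalue below $1/2$ span a subspace $E$ of dimension less than $2\Delta$. Finally, $\langle Mz,z\rangle\ge\operatorname{dist}(z,E)^2/2$. □

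**Lemma 2.3** *Let $\emptyset\ne\mathcal S\subseteq\mathcal F$, and suppose $R(\mathcal S\cup\mathcal T)=R(\mathcal S)$ for all $\mathcal T\subseteq\mathcal F$ with $|\mathcal T|\le2\Delta$. Then for one such $\mathcal T$, the point $c(\mathcal S\cup\mathcal T)$ is within $r(\mathcal S)$ of every member of $\mathcal F$.*

*Proof* By Lemma 2.2, the set $Z$ of centers of $\mathcal S$ has dimension less than $2\Delta$. Any $2\Delta$ of the sets $Z_\ell=\{x\in Z:f_\ell(x)\le R(\mathcal S)\}$, $\ell\in\mathcal F$, intersect. By Helly's theorem they all do. Let $p$ be their common point of least norm.

Apply Helly's theorem again after adding the convex set $\{x\in Z:|x|<|p|\}$. This gives $\mathcal T$ of size at most $2\Delta$ such that $p$ has least norm in $Z\cap\bigcap_{\ell\in\mathcal T}Z_\ell$. That set is the set of centers of $\mathcal S\cup\mathcal T$. □

Taking $|\mathcal S|=1$ and $\mathcal F=\mathcal L$ proves Theorems 1.3 and 1.4 when $r(\mathcal L)=0$. In their proofs we may therefore scale so that $r(\mathcal L)=1$. Both start from a subfamily whose radius barely responds to a few additions. The next lemma, proved in Appendix A, supplies it.

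**Lemma 2.4** *Let $r(\mathcal L)=1$, $0<\eta\le1/2$, $\theta>0$ and $m\ge1$. There is $\mathcal S_0\subseteq\mathcal L$ of size*
$$O\big(1/\eta+\Delta\log(1/\eta)+m\eta/\theta\big)$$
*such that $R(\mathcal S_0)\ge1-\eta$, and $R(\mathcal S_0\cup\mathcal T)\le R(\mathcal S_0)+\theta$ for all $\mathcal T\subseteq\mathcal L$ with $|\mathcal T|\le m$.*

## 3 No Strong Core Set for Convex Sets of Dimension $\ge2$

We place the sets in nearly parallel flats, which we call *types*. The flats are tilted so that each combination of types pulls the center in its own direction. The only set that blocks this direction has a type outside the combination. Adding that set changes the combination, and the center escapes in a new direction.

The shape $C$ enters only through the following lemma. A *half-flat* is a closed half-space of a flat.

**Lemma 3.1** *Let $C$ be a $\Delta$-dimensional closed convex set that is not a flat. Let $X$ be a finite subset of the relative interior of a $\Delta$-dimensional half-flat $G$. For every sufficiently large $\Lambda$, some congruent copy $K$ of $\Lambda C$ satisfies $X\subseteq K\subseteq G$.*

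*Proof* Work in the affine hull of $C$. Take an interior point $q$ and a nearest boundary point $p$. Then $C$ contains the ball about $q$ through $p$, and lies in the half-space tangent to this ball at $p$. After scaling by $\Lambda$, move this half-space onto $G$, sending $p$ to a fixed boundary point. As $\Lambda$ grows, the balls exhaust the relative interior of $G$. □

*Proof of Theorem 1.2*

*Step I: The flats.* Let $n=d-\Delta+1\ge2$, and write points of $\mathbb R^d$ as $(t,y)\in\mathbb R^\Delta\times\mathbb R^{n-1}$. Let $p_1,\dots,p_n$ be the vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^{n-1}$. Choose reals $\beta_1,\dots,\beta_n$ linearly independent over $\mathbb Q$, and put $g_i=(1,\beta_i,0,\dots,0)\in\mathbb R^\Delta$. For a small $\delta>0$, define

$$p_0(t)=0,\qquad p_i(t)=(1+\delta\langle g_i,t\rangle)\,p_i\quad(1\le i\le n).$$

The flat of type $i\in\{0,\dots,n\}$ is $H_i=\{(t,p_i(t)):t\in\mathbb R^\Delta\}$. We call $(t,p_i(t))$ its point *above* $t$.

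For nonempty $J\subseteq[n]=\{1,\dots,n\}$, let $g_J$ be the mean of the $g_i$ with $i\in J$, and let $u_J=-g_J/|g_J|$. By the choice of the $\beta_i$, these unit vectors are distinct.

*Step II: The sets.* Let $a_1,\dots,a_\Delta$ be unit vectors forming a regular simplex centered at $0$ in $u_{[n]}^\perp$. Put $w_j=u_{[n]}+\xi a_j$ and

$$U=\{u_J:\emptyset\ne J\subsetneq[n]\}\cup\{w_1,\dots,w_\Delta\}.$$

For $j\neq k$ we have $\langle w_j,w_k\rangle=1-\xi^2/(\Delta-1)$. So we can fix a small $\xi>0$ for which $|w|\le2$ and $\langle w,w'\rangle<1$ for all distinct $w,w'\in U$. Then fix $\lambda$ so large that $\kappa=\lambda-2\alpha-1$ is positive and exceeds every such $\lambda\langle w,w'\rangle$.

The *marked points* of $\mathbb R^\Delta$ are $0$ and the points $\lambda w$, $w\in U$. The family $\mathcal L$ has two kinds of members.

- For each $w\in U$ there is a set $K_w$. Its type $i$ is an element of $[n]\setminus J$ if $w=u_J$, and is $0$ if $w=w_j$. It lies in $H_i\cap\{\langle w,t\rangle\le\kappa\}$, and contains the points of $H_i$ above all marked points except $\lambda w$.
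- There are $2\Delta$ further sets of type $0$, one in each half-flat $H_0\cap\{\pm t_j\le3\lambda\}$. Each contains the points of $H_0$ above all marked points.

For each $\delta$, Lemma 3.1 realizes these sets as congruent copies of a single $\Lambda C$. Rescaling the whole configuration at the end makes them copies of $C$. We use only the listed containments, so the constants in $O(\cdot)$ below depend neither on $\delta$ nor on the copies.

The origin shows that $r(\mathcal L)\le1$. Call a point $(t,y)$ *good* if it is within $\alpha$ of every member of $\mathcal L$. For a good point, $t$ lies in the cube $B=[-3\lambda-\alpha,3\lambda+\alpha]^\Delta$, and $\langle w,t\rangle\le\kappa+2\alpha=\lambda-1$ for all $w\in U$. Since $u_{[n]}$ is the mean of the $w_j$, a good point satisfies

$$\langle u_J,t\rangle\le\lambda-1\qquad\text{for every nonempty }J\subseteq[n]. \tag{2}$$

*Step III: The pull of a combination of types.* Let $I$ be a set of at least two types, and let $J=I\setminus\{0\}$. Let $\rho_I(t)$ be the radius of the smallest ball containing the points $p_i(t)$, $i\in I$. The number $\rho_I=\rho_I(0)$ is positive and independent of $\delta$. We claim that, uniformly for $t\in B$,

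$$\rho_I(t)=\rho_I\cdot\big(1-\delta|g_J|\langle u_J,t\rangle\big)+O(\delta^2). \tag{3}$$

For $I=\{0,i\}$ this is immediate. Suppose $s=|J|\ge2$. The points $p_i$, $i\in J$, form a regular simplex. Its center has squared norm $\frac{n-s}{s(n-1)}<\frac12$, so its squared circumradius exceeds $\frac12$. Thus the origin is interior to its smallest enclosing ball.

For small $\delta$, the origin stays inside the ball and the circumcenter stays in the relative interior of the simplex. So $\rho_I(t)$ is the circumradius of the points $p_i(t)$, $i\in J$. This is a smooth symmetric function of the $s$ scale factors $1+\delta\langle g_i,t\rangle$, homogeneous of degree one. By Euler's identity, each partial derivative at $(1,\dots,1)$ equals $\rho_I/s$. This proves (3).

The map $p_i(\cdot)$ is Lipschitz with constant $O(\delta)$. By the Cauchy–Schwarz inequality, $\operatorname{dist}((t,y),H_i)\ge(1-O(\delta^2))\,|y-p_i(t)|$. Together with (2) and (3), this shows that every good point $x$ satisfies

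$$\max_{i\in I}\operatorname{dist}(x,H_i)\ge\rho_I\cdot\big(1-\delta|g_J|(\lambda-1)\big)-O(\delta^2). \tag{4}$$

In particular, $r(\mathcal L)>0$ for small $\delta$.

*Step IV: Every small subfamily fails.* Let $\mathcal L'\subseteq\mathcal L$ have at most $d$ members, and let $I$ be its set of types. If $|I|=1$, all members contain the point above $0$. Then $r(\mathcal L')=0$, and $\mathcal L'$ is not a strong core set.

Otherwise let $J=I\setminus\{0\}$. There is $w\in U$ with $K_w\notin\mathcal L'$ and $\langle u_J,w\rangle=1$:

- If $J\ne[n]$, take $w=u_J$. The type of $K_w$ is not in $I$.
- If $J=[n]$, at most $d-n=\Delta-1$ members of $\mathcal L'$ have type $0$, so some $K_{w_j}$ is missing. Take $w=w_j$.

Every member of $\mathcal L'$ contains the point of its flat above $\lambda w$. Hence

$$r(\mathcal L')\le\rho_I(\lambda w)=\rho_I\cdot(1-\delta|g_J|\lambda)+O(\delta^2).$$

Choose $\delta$ so small that this is less than the right side of (4) for each of the finitely many $I$. Then no good point is a center of $\mathcal L'$. As $\alpha r(\mathcal L')\le\alpha$, the subfamily is not a strong $\alpha$-core set. □

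**Remark 3.2** For compact convex sets, $d+1$ members always form a strong $1$-core set. Apply Helly's theorem in $\mathbb R^{d+1}$ to the sets $\{(x,\rho):\operatorname{dist}(x,\ell)\le\rho\}$, together with the convex set of pairs for which $(\rho,|x|)$ is lexicographically smaller than $(r(\mathcal L),|c(\mathcal L)|)$. Some $d+2$ or fewer of these sets have empty intersection, and the last set must be among them. The others give a subfamily with the same radius and the same least-norm center as $\mathcal L$.

## 4 Strong $(1+\varepsilon)$-Core Set for Line Segments

In dimension one the center has only two directions of escape, and both can be blocked at once.

*Proof of Theorem 1.3* Take $\mathcal S_0$ from Lemma 2.4 with $\Delta=1$, $\eta=\varepsilon$, $m=2$ and $\theta=\varepsilon^2/2$. Its size is $O(1/\varepsilon)$. Adding any two sets leaves the radius at most $\rho=r(\mathcal S_0)+\varepsilon$. By Lemma 2.2, it also leaves every center within $\varepsilon$ of a fixed flat $A$ of dimension at most one.

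The sets $I_\ell=\{p\in A:\operatorname{dist}(p,\ell)\le\rho+\varepsilon\}$ are closed intervals. So there are $\ell_1,\ell_2\in\mathcal L$ with $I_{\ell_1}\cap I_{\ell_2}=\bigcap_{\ell\in\mathcal L}I_\ell$.

Let $x$ be any center of $\mathcal L'=\mathcal S_0\cup\{\ell_1,\ell_2\}$. Its projection to $A$ lies in $I_{\ell_1}\cap I_{\ell_2}$, and hence in every $I_\ell$. Since $r(\mathcal S_0)\ge1/2$, every $\ell\in\mathcal L$ satisfies

$$\operatorname{dist}(x,\ell)\le r(\mathcal S_0)+3\varepsilon\le(1+6\varepsilon)\,r(\mathcal L').$$

Replace $\varepsilon$ by $\varepsilon/6$. □

## 5 Strong $(1+\varepsilon)$-Core Set for Flats of Dimension $\le\Delta$

We trap the core set between a growing family $\mathcal S$ and a shrinking family $\mathcal F$. A log-concave probability density $\pi$ records where its center can still be. At each step we examine a flat that is tight for the best remaining subfamily. Either it restricts the center further, and we add it to $\mathcal S$, or it is close to every possible center, and we discard it from $\mathcal F$. Discarding is justified by the equality in (1), which fails for sets with a boundary.

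An affine function $h$ *cuts* $\pi$ if $\pi(h\le-12)\ge1/4$. Write $h^-=\max(-h,0)$. The following lemma is proved in Appendix B.

**Lemma 5.1** *Let $\pi$ be a log-concave probability density and $h$ an affine function.*

1. *If $h$ cuts $\pi$, then $\mathbb E_\pi e^{-h^-/12}\le e^{-1/6}$.*
2. *If $h$ does not cut $\pi$, then $\mathbb E_\pi h>-12$. If in addition $\mathbb E_\pi h<12$, then $\mathbb E_\pi e^{|h|/432}\le e^2$.*

We use the relative entropy $\mathrm{KL}(\gamma\|\pi)=\mathbb E_\gamma\ln(\gamma/\pi)\ge0$. If $\pi_\psi$ is the probability density proportional to $e^\psi\pi$, then

$$\mathrm{KL}(\gamma\|\pi_\psi)=\mathrm{KL}(\gamma\|\pi)+\ln\mathbb E_\pi e^\psi-\mathbb E_\gamma\psi. \tag{5}$$

*Proof of Theorem 1.4* Recall that $r(\mathcal L)=1$. We may assume that no nonzero vector is parallel to all the flats. Otherwise we restrict to the orthogonal complement of such vectors, which changes no radius and no least-norm center. All constants in $O(\cdot)$ below are absolute.

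*Step I: The starting family.* Put

$$N=\lceil C_0\Delta\ln(\Delta/\varepsilon)\rceil,\qquad\sigma=\varepsilon/N,\qquad\tau=\sigma\sqrt{2N}\le1,\qquad m=101N,$$

where the absolute constant $C_0$ is large enough that

$$(1+64\Delta^2N/\sigma)^{2\Delta}<2^N. \tag{6}$$

This implies $\Delta\le N$ and $2\Delta\ln(8\Delta/\sigma)\le N$.

Take $\mathcal S_0$ from Lemma 2.4 with this $m$, with $\eta=\sigma$, and with $\theta=\tau^2/2=N\sigma^2$. Its size is $O(N/\varepsilon)$. Let $E$ be the subspace given by Lemma 2.2 for $\mathcal S_0$, and let $D=\dim E<2\Delta$. Write each vector as $z=z'+z''$, with $z'\in E$ and $z''\perp E$.

The functionals $t\mapsto\langle u,P_\ell t\rangle$, where $\ell\in\mathcal L$ and $|u|\le1$, form a compact set spanning the dual of $E$. Choose $\varphi_1,\dots,\varphi_D$ among them with largest absolute determinant. By Cramer's rule, each of the others is a combination of these with coefficients in $[-1,1]$. So the Euclidean norm $\|t\|=(D\sum_i\varphi_i(t)^2)^{1/2}$ on $E$ satisfies

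$$|P_\ell t|\le\|t\|\qquad(\ell\in\mathcal L,\ t\in E). \tag{7}$$

Initially $\mathcal F=\mathcal L$, and $\mathcal S$ consists of $\mathcal S_0$ and the at most $D$ flats that define the $\varphi_i$.

A family $\mathcal T$ is *admissible* if $\mathcal S\subseteq\mathcal T\subseteq\mathcal F$ and $|\mathcal T\setminus\mathcal S_0|\le m$. A *candidate* is any center of an admissible family. As $\mathcal S$ grows and $\mathcal F$ shrinks, no new admissible families or candidates appear.

If $z=x-y$ is a difference of two candidates, then

$$|z''|\le2\tau,\qquad\|z'\|\le8\Delta. \tag{8}$$

The first bound follows from Lemmas 2.2 and 2.4. For the second, each $\ell\in\mathcal S$ has $|P_\ell z|=|v_\ell(x)-v_\ell(y)|\le2$, so $|P_\ell z'|\le4$. Hence $|\varphi_i(z')|\le4$ for all $i$.

*Step II: The measures.* Let $\gamma_x$ be the Gaussian with mean $x$ whose density at $x+z$ is proportional to

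$$\exp\Big(-\frac{\|z'\|^2}{2\sigma^2}-\frac{|z''|^2}{2\sigma^2}\Big).$$

Initially, $\pi$ is the Gaussian defined in the same way about one fixed candidate, but with $\sigma$ replaced by $8\Delta$ in the first fraction. By (8) and the formula for the relative entropy of Gaussians, every candidate $x$ initially satisfies

$$\mathrm{KL}(\gamma_x\|\pi)\le D\ln\frac{8\Delta}\sigma+\frac12+\frac{(2\tau)^2}{2\sigma^2}\le6N. \tag{9}$$

The two covariances agree on $E^\perp$, so $d$ does not appear.

We also maintain a positive definite quadratic form $Q$ on $E$. Its initial value is $Q_0(t)=\sigma\|t\|^2/(64\Delta^2)$.

*Step III: One iteration.* If every admissible family has radius $r(\mathcal S)$, stop. Otherwise let $\mathcal T$ be an admissible family of largest radius, with center $c$ and multipliers $\mu$. For $\ell$ in the support of $\mu$, define

$$h_\ell(x)=\langle v_\ell(c),c-x\rangle/\sigma.$$

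If $x$ is a center of an admissible family containing such an $\ell$, then $f_\ell(x)\le R(\mathcal T)=f_\ell(c)$. By (1),

$$2\sigma h_\ell(x)\ge|P_\ell(x-c)|^2\ge0. \tag{10}$$

The support of $\mu$ is not contained in $\mathcal S$, since otherwise averaging (1) would give $R(\mathcal S)\ge R(\mathcal T)$. Let $\bar h$ be the $\mu$-weighted mean of the $h_\ell$ over the part of the support outside $\mathcal S$. The function $\sum\mu_\ell h_\ell$ vanishes identically, and its terms with $\ell\in\mathcal S$ are nonnegative at candidates by (10). Therefore $-\bar h\ge0$ at every candidate.

To *cut with* $h$ means to multiply $\pi$ by $e^{-h^-/12}$ and renormalize. We make exactly one of four moves.

**(a)** If $-\bar h$ cuts $\pi$, cut with $-\bar h$.

If not, Lemma 5.1 gives $\mathbb E_\pi\bar h<12$. Choose $\ell\notin\mathcal S$ in the support of $\mu$ with $\mathbb E_\pi h_\ell<12$, and make the first applicable move below.

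**(b)** If $h_\ell$ cuts $\pi$, add $\ell$ to $\mathcal S$ and cut with $h_\ell$.

**(c)** If $|P_\ell t|^2>Q(t)$ for some $t\in E$, add $\ell$ to $\mathcal S$ and add the form $|P_\ell\,\cdot\,|^2$ to $Q$. Then multiply $\pi$ by $e^{h_\ell/432}$ and renormalize. We call this move a *tilt*.

**(d)** Otherwise, discard $\ell$ from $\mathcal F$.

All moves keep $\pi$ log-concave. Just before a move (c) or (d), Lemma 5.1 gives

$$\mathbb E_\pi e^{|h_\ell|/432}\le e^2. \tag{11}$$

*Step IV: Few flats are added.* Each tilt at least doubles $\det Q$. By (7), after $k$ tilts we have $Q\le(1+64\Delta^2k/\sigma)Q_0$. So by (6) there are fewer than $N$ tilts. Let $h_j$, $P_j$ and $c_j$ denote the function, projection and center used in the $j$th tilt.

We claim that after $a$ cuts and $k$ tilts, every current candidate $x$ satisfies

$$\mathrm{KL}(\gamma_x\|\pi)+\frac a{12}+\frac1{432}\sum_{j=1}^kh_j(x)\le6N+2k\le8N. \tag{12}$$

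Such an $x$ has been a candidate throughout, so we start from (9) and follow the changes using (5).

By (11), the $j$th tilt changes the relative entropy by at most $2-h_j(x)/432$.

Now consider a cut with $h$. We have $h(x)\ge0$. For move (a) this was shown above, and for move (b) it follows from (10), because $\ell$ has joined $\mathcal S$. Each vector $v=v_\ell(c)$ involved in $h$ satisfies $v=P_\ell v$ and $|v|\le1$. So by (7),

$$|\langle v,z\rangle|\le\|z'\|+|z''|\le\sqrt2\,\big(\|z'\|^2+|z''|^2\big)^{1/2}.$$

Under $\gamma_x$, the function $h$ is therefore Gaussian with nonnegative mean and variance at most $2$. Hence $\mathbb E_{\gamma_x}h^-\le1$. By Lemma 5.1, the cut changes the relative entropy by at most $-\frac16+\frac1{12}=-\frac1{12}$. This proves (12).

All terms on the left of (12) are nonnegative, the last by (10). So whenever a candidate exists, $a\le96N$ and

$$|\mathcal S\setminus\mathcal S_0|\le D+a+k\le99N.$$

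An iteration adds at most one flat, and $99N+1\le m$. By induction, $\mathcal S$ is always admissible, so candidates always exist and these bounds always hold. Every iteration is a cut, a tilt or a discard, so the process stops.

At that point $\mathcal S$ remains admissible after adding any $2\Delta\le2N$ members of $\mathcal F$. Lemma 2.3 gives an admissible $\mathcal L'$ whose center $x=c(\mathcal L')$ is within $r(\mathcal S)\le1$ of every member of $\mathcal F$. Its size is at most $|\mathcal S_0|+m=O(N/\varepsilon)$.

*Step V: The discarded flats are close.* Let $\ell$ be a discarded flat. Consider the state just before it was discarded, with the center $c$ used in that iteration. Both $x$ and $c$ were then candidates. Put $z=x-c$.

Apply (5) with $\gamma=\gamma_x$ and $\psi=-h_\ell/432$. Its left side is nonnegative, so (11) and (12) give $-h_\ell(x)\le432(8N+2)$. Since $\sigma N=\varepsilon$,

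$$\langle v_\ell(c),z\rangle=-\sigma h_\ell(x)\le O(\varepsilon). \tag{13}$$

For each earlier tilt, $P_jz'=P_j(x-c_j)-P_j(c-c_j)-P_jz''$. By (8) and (10),

$$|P_jz'|^2\le6\sigma h_j(x)+6\sigma h_j(c)+12\tau^2.$$

Sum over $j$, and apply (12) to both $x$ and $c$. As $Q_0(z')\le\sigma$ by (8), and $N\tau^2=2\varepsilon^2$, we obtain

$$Q(z')=Q_0(z')+\sum_j|P_jz'|^2=O(\varepsilon).$$

Move (c) did not apply to $\ell$, so $|P_\ell z'|^2\le Q(z')$. Therefore

$$|P_\ell z|^2\le2Q(z')+8\tau^2=O(\varepsilon). \tag{14}$$

Because $\ell$ is a flat, (1) holds with equality. Combining it with $f_\ell(c)\le1$, (13) and (14) gives $f_\ell(x)\le1+O(\varepsilon)$.

Thus $c(\mathcal L')$ is within $1+O(\varepsilon)$ of every member of $\mathcal L$, while $R(\mathcal L')\ge1-\sigma$. Dividing $\varepsilon$ by an absolute constant completes the proof. □

**Remark 5.2** Theorem 1.4 needs a rule for ties. In $\mathbb R^\Delta\times\mathbb R$, take the two flats $\mathbb R^\Delta\times\{\pm1\}$ and the flats $a^\perp\times\mathbb R$, where $a$ ranges over $2^{\Omega(\Delta)}$ unit vectors with pairwise inner products in $[-\frac12,\frac12]$. A subfamily of positive radius contains the first two flats and has radius $1$. If it omits $a^\perp\times\mathbb R$, then $(2a,0)$ is one of its centers and is at distance $2$ from the omitted flat. So requiring *every* center to work would force size exponential in $\Delta$.

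## Appendix A: Lemma 2.4

We first prove an approximate Carathéodory lemma that is exact on a given subspace. The count of fractional coordinates is in the style of Beck and Fiala [3].

**Lemma A.1** *Let $v_1,\dots,v_n$ have norm at most $1$ and contain $0$ in their convex hull. Let $E$ be a subspace of dimension $D$, and let $b$ be a positive integer. Some convex combination $e$ of at most $b+2D+2$ of the vectors satisfies $e\perp E$ and $|e|^2\le2/b$.*

*Proof* After repeating each vector $b$ times, we may write $0=\sum\mu_iv_i$ as a convex combination with all $\mu_i\le1/b$. Minimize

$$\Phi(w)=\Big|\sum w_iv_i\Big|^2-2\sum w_i^2$$

subject to $0\le w_i\le1/b$, $\sum w_i=1$ and $\sum w_iv_i\perp E$. At a minimizer $w$ we have $\Phi(w)\le\Phi(\mu)\le0$. So $e=\sum w_iv_i$ satisfies $|e|^2\le2\sum w_i^2\le2/b$.

Suppose $q$ coordinates of $w$ lie strictly between $0$ and $1/b$. The perturbations $u$ of these coordinates that preserve the linear equations form a space of dimension at least $q-D-1$. On this space, minimality gives $|\sum u_iv_i|^2\ge2|u|^2$. The Gram matrix of these $q$ vectors is positive semidefinite with trace at most $q$. Hence $2(q-D-1)\le q$, that is, $q\le2D+2$. At most $b$ further coordinates equal $1/b$. □

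*Proof of Lemma 2.4* Suppose $R(\mathcal S)\ge1-\delta$, where $\delta=2^{-j}$. For $j=0$ any single set will do. Let $E$ be given by Lemma 2.2 for $\mathcal S$, and let $c=c(\mathcal L)$. Apply Lemma A.1, with $b=256/\delta$, to the vectors $v_\ell(c)$ for which $f_\ell(c)=1$. Let $e$ be the resulting combination, and let $\mathcal B$ be the family of at most $b+4\Delta$ sets that it uses.

Both $c$ and $x=c(\mathcal S\cup\mathcal B)$ are within distance $1$ of every member of $\mathcal S$. So both lie within $\sqrt{2\delta}$ of $c(\mathcal S)+E$. Averaging (1) with the weights of $e$, and using $e\perp E$, gives

$$R(\mathcal S\cup\mathcal B)\ge1+2\langle e,x-c\rangle\ge1-2\sqrt{2/b}\cdot2\sqrt{2\delta}=1-\delta/2.$$

Iterating gives a family with $R\ge1-\eta$ and $O(1/\eta+\Delta\log(1/\eta))$ members.

Now, as long as some subfamily of at most $m$ sets raises $R$ by more than $\theta$, add it. Since $R\le1$, this happens at most $\eta/\theta$ times. □

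## Appendix B: Lemma 5.1

We use the following standard facts; see [14, Sect. 5]. Let $h$ be a nonconstant affine function of a random vector with a log-concave density, and let $s$ be the standard deviation of $h$. Then:

- $\Pr(h\le\mathbb Eh)\ge1/e$;
- the density of $h$ is at most $1/s$;
- $\Pr(|h-\mathbb Eh|>ts)\le e^{1-t}$ for all $t\ge0$.

*Proof of Lemma 5.1* If $h$ cuts $\pi$, then $\mathbb E_\pi e^{-h^-/12}\le\frac34+\frac1{4e}<e^{-1/6}$.

Suppose $h$ does not cut $\pi$. The claims are clear if $h$ is constant. Otherwise, the first fact and $1/e>1/4$ give $\mathbb Eh>-12$.

If also $\mathbb Eh<12$, the interval $(-12,\mathbb Eh]$ has length less than $24$ and probability greater than $1/e-1/4$. The second fact gives $s<24/(1/e-1/4)<204$. By the third, $|h|$ is stochastically dominated by $12+204(1+X)\le216(1+X)$, where $X$ is a standard exponential variable. Hence

$$\mathbb E_\pi e^{|h|/432}\le\mathbb E\,e^{(1+X)/2}=2\sqrt e<e^2.\qquad\square$$
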